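# Short Proofs for Focused Benchmarks and Minimax Distinctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of two characterizations due to Duéñez-Guzmán and Vose. The first describes the benchmarks over which given black box search algorithms, run for a given number of steps, perform alike. Its cyclic decomposition is read off from the cycles of one permutation. The second describes the performance measures that admit no minimax distinctions. It is obtained by testing one pair of algorithms, and uses only the fact that a nonzero polynomial has finitely many roots.

**Keywords**

Black box search, cyclic benchmarks, focused no free lunch, minimax distinctions, randomized algorithms.

## 1 Introduction

A black box search algorithm learns about an objective function only by querying its values. No free lunch (NFL) theorems identify circumstances in which such algorithms cannot be told apart by their aggregate performance. Throughout, domains and codomains are finite, and no algorithm queries a point twice.

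Wolpert and Macready (1997) proved that all algorithms perform equally on average over all functions. They also observed that the gains of one algorithm over another need not be mirrored by losses of the same size, and called such asymmetries minimax distinctions. Equal performance extends to permutation closed sets of functions (Radcliffe and Surry, 1995), and by the sharpened NFL theorem to no other sets (Schumacher, 2000). Whitley and Rowe (2008) showed that smaller sets, called focused, can serve when only some algorithms are compared or only their first $\gamma$ steps count. Later work, including the trace tree proofs and restricted metric theorem of Joyce and Herrmann (2018), is surveyed by McDermott (2020).

Duéñez-Guzmán and Vose (2013) have two principal results: a characterization of focused benchmarks (their Theorems 7, 8, and 9), and a characterization of measures without minimax distinctions (their Theorem 13). Since they do not single out either as the main theorem, we prove both, at full strength. Their proofs are the only earlier ones we know of these characterizations.

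For the first result, they remove cyclic pieces from a benchmark one at a time, maintain an invariant through an induction, and argue the converse separately. We note that equality of two multisets already supplies a permutation whose cycles are the pieces. This gives both directions at once.

For the second, they show that scaled differences of probability vectors fill a hyperplane, and rewrite the hypothesis as a covering of that hyperplane by finitely many subspaces. They then use, without proof, the fact that these subspaces cannot all be proper, and add a density argument for rational probabilities. We substitute one pair of algorithms into the hypothesis, which replaces all four steps.

The contribution is in the proofs. The characterizations belong to Duéñez-Guzmán and Vose, and the elementary devices used here are credited where they appear. No proof below relies on a cited result.

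## 2 Theoretical Background

We use the framework of Schumacher (2000), in the notation of Duéñez-Guzmán and Vose (2013). Fix nonempty finite sets $\mathcal{X}$ and $\mathcal{Y}$, and let $n=|\mathcal{X}|$. A *benchmark* is a subset of the set $\mathcal{Y}^{\mathcal{X}}$ of functions from $\mathcal{X}$ to $\mathcal{Y}$.

A *trace* is a sequence of pairs $(x_i,y_i)\in\mathcal{X}\times\mathcal{Y}$ with distinct $x_i$. A *search operator* $g$ assigns to each trace of length less than $n$ a point of $\mathcal{X}$ which that trace has not visited. The corresponding *algorithm* $\mathcal{A}$ runs on $f\in\mathcal{Y}^{\mathcal{X}}$ by the recursion

$$x_i=g\big(\langle(x_0,y_0),\ldots,(x_{i-1},y_{i-1})\rangle\big),\qquad y_i=f(x_i)\qquad(0\le i<n).$$

Its *performance vector* is $\tilde{\mathcal{A}}(f)=\langle y_0,\ldots,y_{n-1}\rangle$, and $\tilde{\mathcal{A}}_\gamma(f)$ consists of the first $\gamma$ entries of that vector. Algorithms that produce the same trace on every function are identified. The set $\mathfrak{D}$ of all algorithms is finite.

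The following fact is known as Uniqueness and Completeness (Radcliffe and Surry, 1995; Schumacher, 2000). We include the usual argument, in which values are supplied as they are requested (compare Culberson, 1998).

LEMMA 1: *For every algorithm $\mathcal{A}$, the map $\tilde{\mathcal{A}}:\mathcal{Y}^{\mathcal{X}}\to\mathcal{Y}^n$ is a bijection.*

PROOF: Given $y\in\mathcal{Y}^n$, run $\mathcal{A}$ and answer its successive queries with $y_0,\ldots,y_{n-1}$. The queries $x_0,\ldots,x_{n-1}$ enumerate $\mathcal{X}$. By the recursion above, $\tilde{\mathcal{A}}(f)=y$ iff $f(x_i)=y_i$ for all $i$, and exactly one $f$ has this property. □

In particular, the composition $\tilde{\mathcal{A}}^{-1}\tilde{\mathcal{B}}$ is a permutation of $\mathcal{Y}^{\mathcal{X}}$ for any algorithms $\mathcal{A}$ and $\mathcal{B}$.

## 3 Focused No Free Lunch

Let $\mathfrak{A}$ be a nonempty set of algorithms, and let $0\le\gamma\le n$. A benchmark $\mathcal{F}$ is *focused* with respect to (wrt) $\mathfrak{A}$ and $\gamma$ if every $\mathcal{A}\in\mathfrak{A}$ gives the same multiset $\{\!\{\tilde{\mathcal{A}}_\gamma(f):f\in\mathcal{F}\}\!\}$. When $\gamma=n$ these multisets are sets, by Lemma 1, and we omit mention of $\gamma$.

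For $\mathcal{A}\in\mathfrak{A}$, put

$$G_{\mathcal{A}}=\{\tilde{\mathcal{A}}^{-1}\tilde{\mathcal{B}}:\mathcal{B}\in\mathfrak{A}\}.$$

Let $\mathcal{G}_{\mathfrak{A}}$ be the group generated by the union of these sets. A benchmark $\mathcal{F}$ is *closed* wrt $\mathcal{G}_{\mathfrak{A}}$ if $\alpha\mathcal{F}=\mathcal{F}$ for all $\alpha\in\mathcal{G}_{\mathfrak{A}}$.

DEFINITION 1: *A benchmark is* cyclic *wrt $\mathcal{A}$, $\gamma$, and a permutation $\alpha$ of $\mathcal{Y}^{\mathcal{X}}$ if its members can be listed without repetition as $f_0,\ldots,f_{\ell-1}$, with $\ell\ge1$, so that*

$$\tilde{\mathcal{A}}_\gamma(\alpha f_i)=\tilde{\mathcal{A}}_\gamma(f_{(i+1)\bmod\ell})\qquad(0\le i<\ell).$$

THEOREM 1 (FOCUSED NFL): *For every benchmark $\mathcal{F}$ and every $\mathcal{A}\in\mathfrak{A}$, the following are equivalent.*

*(a) $\mathcal{F}$ is focused wrt $\mathfrak{A}$ and $\gamma$.*

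*(b) For every $\alpha\in G_{\mathcal{A}}$,*

$$\{\!\{\tilde{\mathcal{A}}_\gamma(f):f\in\mathcal{F}\}\!\}=\{\!\{\tilde{\mathcal{A}}_\gamma(f):f\in\alpha\mathcal{F}\}\!\}.\tag{1}$$

*(c) For every $\alpha\in G_{\mathcal{A}}$, the set $\mathcal{F}$ is a disjoint union of benchmarks that are cyclic wrt $\mathcal{A}$, $\gamma$, and $\alpha$.*

*When $\gamma=n$, they are also equivalent to the following.*

*(d) $\mathcal{F}$ is closed wrt $\mathcal{G}_{\mathfrak{A}}$.*

PROOF: For $\alpha=\tilde{\mathcal{A}}^{-1}\tilde{\mathcal{B}}$, the right side of Equation (1) lists the values $\tilde{\mathcal{A}}_\gamma(\alpha f)=\tilde{\mathcal{B}}_\gamma(f)$ for $f\in\mathcal{F}$. Thus (b) restates (a).

Two lists indexed by $\mathcal{F}$ give the same multiset iff one is a rearrangement of the other. Hence Equation (1) holds iff some permutation $\rho$ of $\mathcal{F}$ satisfies

$$\tilde{\mathcal{A}}_\gamma(\alpha f)=\tilde{\mathcal{A}}_\gamma(\rho f)\qquad\text{for all }f\in\mathcal{F}.\tag{2}$$

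A permutation $\rho$ of $\mathcal{F}$ is the same thing as a partition of $\mathcal{F}$ into cyclically ordered sets, with $\rho f$ the successor of $f$. Equation (2) says exactly that each of these sets, so ordered, satisfies Definition 1. Thus (b) is equivalent to (c).

When $\gamma=n$, Equation (1) says $\mathcal{F}=\alpha\mathcal{F}$, by Lemma 1. Since $\mathcal{A}\in\mathfrak{A}$ was arbitrary, (a) holds iff every generator of $\mathcal{G}_{\mathfrak{A}}$ maps $\mathcal{F}$ onto itself, which is equivalent to (d). □

Condition (a) does not mention $\mathcal{A}$, so (b) and (c) hold for some $\mathcal{A}\in\mathfrak{A}$ iff they hold for all. The equivalences of (a) with (d), (b), and (c) are therefore Theorems 7, 8, and 9 of Duéñez-Guzmán and Vose (2013), and the last includes their Lemma 1.

The first and last paragraphs of the proof condense their reasoning, which was already brief. The saving is in the middle paragraph. Its device is the classical one for splitting a directed graph with equal in- and out-degrees into closed trails, by pairing the edges entering each vertex with those leaving it. Here $f$ plays the part of an edge from $\tilde{\mathcal{A}}_\gamma(f)$ to $\tilde{\mathcal{B}}_\gamma(f)$.

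## 4 Randomized Algorithms and Minimax Distinctions

Enumerate $\mathfrak{D}$ as $\mathcal{A}_0,\ldots,\mathcal{A}_N$. A *randomized algorithm* is a probability vector $\mu=\langle\mu_0,\ldots,\mu_N\rangle$; it runs $\mathcal{A}_i$ with probability $\mu_i$. Fix a *measure*, that is, any function $m:\mathcal{Y}^n\to\mathbb{R}$.

For a nonempty benchmark $\mathcal{F}$, let $t(\mathcal{F})$ be the vector of average performances,

$$t(\mathcal{F})_i=\frac{1}{|\mathcal{F}|}\sum_{f\in\mathcal{F}}m(\tilde{\mathcal{A}}_i(f)).$$

The expected average performance of $\mu$ over $\mathcal{F}$ is $\sum_i\mu_i\,t(\mathcal{F})_i$. It exceeds that of $\mu'$ by

$$\delta(\mu,\mu',\mathcal{F})=\sum_i(\mu_i-\mu'_i)\,t(\mathcal{F})_i.$$

### 4.1 Matching Performance

Let $\mathfrak{F}$ be any family of nonempty benchmarks, for instance all of them or only the singletons. The measure $m$ *admits no minimax distinctions* over $\mathfrak{F}$ if every advantage on one benchmark is exactly reversed on some benchmark:

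$$\forall\mu,\mu'\,.\;\forall\mathcal{F}\in\mathfrak{F}\,.\;\exists\mathcal{F}'\in\mathfrak{F}\,.\;\;\delta(\mu,\mu',\mathcal{F})=\delta(\mu',\mu,\mathcal{F}').\tag{3}$$

Call a vector *constant* if its components are all equal, that is, if it is parallel to $\mathbf{1}=\langle1,\ldots,1\rangle$. The following is Theorem 13 of Duéñez-Guzmán and Vose (2013), together with the two extensions they state after it (arbitrary $\mathfrak{F}$ and rational probabilities).

THEOREM 2 (MINIMAX DISTINCTIONS): *The measure $m$ admits no minimax distinctions over $\mathfrak{F}$ iff*

$$\forall\mathcal{F}\in\mathfrak{F}\,.\;\exists\mathcal{F}'\in\mathfrak{F}\,.\;\;t(\mathcal{F})+t(\mathcal{F}')\text{ is constant}.\tag{4}$$

*The same is true if randomized algorithms are required to have rational components.*

PROOF: For $\mathcal{F},\mathcal{F}'\in\mathfrak{F}$, write $u=t(\mathcal{F})+t(\mathcal{F}')$. The equality in (3) then reads

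$$\sum_i(\mu_i-\mu'_i)\,u_i=0.\tag{5}$$

This holds for all $\mu,\mu'$ when $u$ is constant, so (4) implies (3).

Conversely, there are finitely many pairs $\mathcal{F},\mathcal{F}'$, and so finitely many polynomials

$$p_u(z)=\sum_i(u_i-u_0)\,z^i.$$

Choose a positive integer $k$ that is a root of none of the nonzero ones. Take the rational probability vectors

$$\mu=\frac{\langle1,k,\ldots,k^N\rangle}{1+k+\cdots+k^N},\qquad\mu'=\langle1,0,\ldots,0\rangle.$$

For this pair, Equation (5) multiplied by $1+k+\cdots+k^N$ is $p_u(k)=0$. By the choice of $k$, this forces $p_u$ to be the zero polynomial, so $u$ is constant. Hence (3), applied to this pair alone, implies (4). □

Equation (5) is also the starting point of the original proof. Using the powers $1,k,k^2,\ldots$ to avoid finitely many linear relations is a folklore device. It suits this problem because the powers are positive integers, and so normalize directly to a rational randomized algorithm.

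The test pair can be made explicit. Suppose $m$ takes values in $\{0,\ldots,M\}$ and every benchmark in $\mathfrak{F}$ has at most $s$ members. Then $|\mathcal{F}||\mathcal{F}'|\,p_u$ has integer coefficients of absolute value at most $2Ms^2$. A positive integer root of a nonzero integer polynomial divides its lowest nonzero coefficient, so every integer $k>2Ms^2$ will do.

### 4.2 Limits to Further Simplification

The two observations in this section are not needed for the proofs above. Both take $\mathcal{Y}\subset\mathbb{R}$ and $m(y)=y_0$. For this measure, $t(\mathcal{F})_i$ is the mean value of the functions in $\mathcal{F}$ at the first point queried by $\mathcal{A}_i$. Every point is queried first by some algorithm.

First, testing deterministic pairs is not enough. Let $\mathcal{X}=\{0,1,2\}$ and $\mathcal{Y}=\{0,1,4\}$, and let $\mathfrak{F}$ contain every nonempty benchmark. Any two deterministic algorithms satisfy the condition in (3): obtain $\mathcal{F}'$ from $\mathcal{F}$ by exchanging, in each function, the values at their first queries.

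Yet (4) fails for $\mathcal{F}=\{f\}$, where $f$ has values $(0,1,4)$. Means lie in $[0,4]$, so $\mathcal{F}'$ would need mean values $(4,3,0)$. Its members would all have the form $(4,y,0)$, and no nonempty subset of $\{0,1,4\}$ has mean $3$.

Second, Theorem 2 implies the folklore fact on which the original proof rests, that finitely many hyperplanes through the origin cannot cover $\mathbb{R}^d$ (see Clark, 2012, for its history). In this sense, a self-contained proof for arbitrary $\mathfrak{F}$ must do the work done above by the choice of $k$.

To see the implication, suppose every vector in $\mathbb{R}^d$ is orthogonal to one of the nonzero vectors $w_1,\ldots,w_r$. Choose a vector $a$ longer than all of them, and set

$$P=\{a\}\cup\{\pm(w_j-a):1\le j\le r\},$$

so that $-a\notin P$. For $q\in P$, let $f_q$ have values $(0,q_1,\ldots,q_d)$ on $\mathcal{X}=\{0,\ldots,d\}$. Let $\mathcal{Y}$ be the set of values that occur, and let $\mathfrak{F}$ consist of the singletons $\{f_q\}$.

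For each pair $\mu,\mu'$ there is a $v\in\mathbb{R}^d$ with $\delta(\mu,\mu',\{f_q\})=v\cdot q$ for all $q\in P$. Condition (3) holds: $w_j-a$ and its negative reverse each other, and $a$ is reversed by $w_j-a$ for any $w_j$ orthogonal to $v$. By Theorem 2, some $f_a+f_q$ is constant. It vanishes at the point $0$, so $q=-a$, a contradiction.

## 5 Conclusion

Each characterization of Duéñez-Guzmán and Vose (2013) follows from the definitions once a single object is chosen. For focused benchmarks (Theorem 1), that object is a permutation matching equal performance vectors, and its cycles give the decomposition. For minimax distinctions (Theorem 2), it is a randomized algorithm with geometric weights. The second proof also shows that, for a given measure, comparing that algorithm with one deterministic algorithm over the benchmarks decides whether any minimax distinction exists.

## References

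Clark, P. L. (2012). Covering numbers in linear algebra. *American Mathematical Monthly*, 119(1):65–67. arXiv:1208.0975.

Culberson, J. C. (1998). On the futility of blind search: An algorithmic view of "no free lunch." *Evolutionary Computation*, 6(2):109–127.

Duéñez-Guzmán, E. A., and Vose, M. D. (2013). No free lunch and benchmarks. *Evolutionary Computation*, 21(2):293–312.

Joyce, T., and Herrmann, J. M. (2018). A review of no free lunch theorems, and their implications for metaheuristic optimisation. In X.-S. Yang (Ed.), *Nature-inspired algorithms and applied optimization* (pp. 27–51). Cham: Springer.

McDermott, J. (2020). When and why metaheuristics researchers can ignore "no free lunch" theorems. *SN Computer Science*, 1:60. arXiv:1906.03280.

Radcliffe, N., and Surry, P. (1995). Fundamental limitations on search algorithms: Evolutionary computing in perspective. In J. van Leeuwen (Ed.), *Computer science today. Lecture notes in computer science*, Vol. 1000 (pp. 275–291). Berlin: Springer.

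Schumacher, C. (2000). Black box search: Framework and methods. PhD thesis, The University of Tennessee, Knoxville.

Whitley, D., and Rowe, J. (2008). Focused no free lunch theorems. *Proceedings of the 10th Annual Conference on Genetic and Evolutionary Computation, GECCO-2008*, pp. 811–818.

Wolpert, D. H., and Macready, W. G. (1997). No free lunch theorems for optimization. *IEEE Transactions on Evolutionary Computation*, 1(1):67–82.
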